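# Exact controllability of hyperbolic Maxwell equations with Bean's law beyond the geometric control condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact steering of the evolution Maxwell equations with Bean's critical-state law by divergence-free $L^2$ currents supported in an open set $\omega$. The material parameters are constant in the superconductor, and $\omega$ overlaps it. We prove an exact relaxation theorem in the space-time region covered by the light rays that run inside the superconductor from $\omega$ to $\omega$. There, Bean's law may be replaced by the convex constraint $|J|<j_c$, provided that $E$ and $J$ are continuous and approach the law sufficiently fast near the boundary of the region. Every such relaxed trajectory has exactly the same initial and final states as a true one. For a superconductor filling a flat torus, this yields global exact controllability from *every* nonempty open set, between states with the same magnetic invariants. The admissible states are all equilibria with continuous subcritical currents, and open sets of $H^2$ states in which the magnetic field and the charge are arbitrary. The proof is a convex integration scheme built on Kakeya-type families of rays.

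**Key words.** Maxwell's equations, Bean's model, exact controllability, divergence-free control, convex integration, Kakeya sets

## 1. Introduction

A type-II superconductor can carry a persistent current, and therefore retains a magnetic field after all sources have been switched off. The trapped field depends on the history of the process. In Bean's model [2], this memory comes from a threshold: the current density is bounded by a critical value $j_c$, and wherever the electric field is nonzero, the current is critical and points along the field.

For a superconductor $\Omega_{sc}$ in a medium $\Omega$, the electric field $E$, the magnetic field $H$, and the current density $J$ satisfy

$$
\epsilon E_t-\operatorname{curl}H+J=u,\qquad \mu H_t+\operatorname{curl}E=0\qquad\text{in }\Omega\times(0,T),\tag{1.1a}
$$

with $E\times n=0$ on $\partial\Omega$, $J=0$ outside $\Omega_{sc}$, and

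$$
|J|\le j_c,\qquad J\cdot E=j_c|E|\qquad\text{a.e. in }Q:=\Omega_{sc}\times(0,T).\tag{1.1b}
$$

Here $u$ is the applied current. The eddy current approximation of (1.1) was analyzed by Prigozhin [17], and the full system by Jochmann [11]. Yousept [19] initiated its optimal control by divergence-free currents. He proved the existence of minimizers for a tracking functional and derived necessary optimality conditions by penalization. These results do not tell which fields can actually be produced.

### 1.1. The exact steering problem

Given an open set $\omega\subset\Omega$ and two states, we look for a current $u$ such that the solution of (1.1) satisfies

$$
(E,H)(0)=(E_0,H_0),\quad (E,H)(T)=(E_1,H_1),\quad \operatorname{div}u=0,\quad u=0\text{ outside }\omega.\tag{C}
$$

The linear theory suggests two obstructions. First, exact controllability of linear waves is governed by the geometric control condition (GCC), which requires every ray to meet the control region. See Bardos, Lebeau, and Rauch [1], and Phung [16] for Maxwell's equations. If a ray misses $\overline\omega$, Gaussian beams [18] prevent exact controllability even for data with any given finite number of derivatives. Second, when $J=0$, a divergence-free control cannot change the charge $\operatorname{div}(\epsilon E)$.

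Global results for semilinear waves, such as [6, 13], assume GCC or stronger geometric conditions. Coron's return method [4] can overcome geometric obstructions in transport equations by bending the characteristics [10]. In (1.1), however, the nonlinearity has order zero and the rays are fixed.

We show that Bean's law can remove both obstructions. Throughout, $\epsilon,\mu,j_c$ are constant in $\Omega_{sc}$. As in [19], the applied current may flow inside the superconductor. Unlike there, it is only square integrable in time. Let $U\subset Q$ be the union of the light rays that stay in $\Omega_{sc}$ and have both ends in $\omega$. Our results are as follows.

* **Exact relaxation** (Theorems 5.1 and 5.2). Consider a solution of the *linear* system (1.1a) that obeys (1.1b) outside $U$. Suppose that, on $U$, the current is continuous with $\sup|J|<j_c$, and $E$ is continuous and compactly supported. No relation between $J$ and $E$ is required in $U$. Then a true solution of (1.1) has the same initial and final states, and its current is as close to $J$ in $L^1$ as we wish. Thus the supercurrent itself becomes a distributed control. This holds in bounded Lipschitz domains and on the torus.
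* **Controllability from any open set** (Theorem 6.3). If the superconductor fills a flat torus, then (C) is solvable for large $T$ and every nonempty open $\omega$. Each end state may be an equilibrium with continuous subcritical current, or an $H^2$ state with a sufficiently large constant added to its electric field. The only compatibility condition is that $H_0$ and $H_1$ have the same divergence and mean.

We are not aware of an earlier exact relaxation theorem for (1.1), or of a controllability result for it without GCC.

The main difficulty is that a wave sent from $\omega$ acts along its entire ray, whereas the error to be corrected depends arbitrarily on space and time. We use the saturation in (1.1b): the current is bounded, so it hardly notices a field concentrated on a small set, however large that field is. We arrange the rays to spread out where they are needed and to overlap on a Kakeya-type set elsewhere. The energy this requires does not depend on how fast the error oscillates, so the correction can be repeated infinitely often.

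Several ideas come from elsewhere. The geometry follows Davies' covering theorem and Falconer's prescribed projection theorem [8] (see also [3]). We use a variant of the digit construction of Besicovitch sets in Keich [14]. Placing waves on such tubes goes back to Fefferman [9]. The iteration is a form of convex integration [15, 5], and the profile equations are of the type found in nonlinear geometric optics [12]. Modifying a nonlinearity by fast oscillations is known as dithering [20].

## 2. Preliminaries

We write $\mathbb T=\mathbb R/\mathbb Z$, $z=(x,t)$, and $\mathcal LA=A_{tt}+\operatorname{curl}\operatorname{curl}A$. Auxiliary variables $\sigma$ and $y$ range over tori with Lebesgue probability measure $\mathbb P$. The mean over all auxiliary variables is $\langle\cdot\rangle$. The mean with $\sigma$ held fixed is $\langle\cdot\,|\,\sigma\rangle$, and similarly for other variables.

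**Assumption 2.1.** The set $\Omega$ is a bounded Lipschitz domain in $\mathbb R^3$ or the torus $\mathbb T^3$. The sets $\Omega_{sc},\omega\subset\Omega$ are open. The functions $\epsilon,\mu\in L^\infty(\Omega)$ have positive lower bounds and are constant in $\Omega_{sc}$, and $j_c>0$ is constant. We choose units so that $\epsilon=\mu=j_c=1$ in $\Omega_{sc}$.

A control $u\in L^2(\Omega\times(0,T))^3$ is *admissible* if it vanishes outside $\omega$ and $\operatorname{div}u=0$ in distributions.

### 2.1. Well-known results

The Maxwell operator is skew-adjoint on $X=L^2_\epsilon(\Omega)^3\times L^2_\mu(\Omega)^3$. By Stone's theorem [7], it generates a unitary group $\mathbb S_t$.

**Definition 2.2.** A *linear trajectory* is a quadruple $(E,H,J,u)$ in which $u$ is admissible, $J\in L^2(\Omega\times(0,T))^3$ vanishes outside $Q$, and

$$
(E,H)(t)=\mathbb S_t(E,H)(0)+\int_0^t\mathbb S_{t-s}\big(\epsilon^{-1}(u-J)(s),0\big)\,ds\qquad\forall t\in[0,T].\tag{2.1}
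$$

It is a *Bean trajectory* if it also satisfies (1.1b).

For each initial state and control there is exactly one Bean trajectory [11, Theorem 1]. Hence, to solve (C), it suffices to construct one with the required end states.

Let $A,v\in C_c^\infty(Q)^3$, with $v$ admissible. Direct substitution shows that

$$
(E,H,J,u)\mapsto(E-A_t,\ H+\operatorname{curl}A,\ J+v+\mathcal LA,\ u+v)\tag{2.2}
$$

maps linear trajectories to linear trajectories with the same end states.

### 2.2. A family of relaxed laws

For $\gamma>0$ and $e,j,r\in\mathbb R^3$, put

$$
\beta_\gamma(e)=\frac1{1+\gamma|e|^3},\qquad G_\gamma(e)=\frac{\gamma|e|^2e}{1+\gamma|e|^3},\qquad R_\gamma(e,j)=j+\gamma|e|^2(|e|j-e).
$$

Then $j=G_\gamma(e)+\beta_\gamma(e)r$ if and only if $r=R_\gamma(e,j)$. One may regard $j$ as a mixture: a fraction $1-\beta_\gamma$ of the material carries the critical current $e/|e|$, and the remainder carries the current $r$. If $|r|\le1$, then

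$$
|j|\le1,\qquad |j-r|\le2(1-\beta_\gamma(e)),\qquad \big||e|j-e\big|\le2|e|\beta_\gamma(e)\le2\gamma^{-1/3}.\tag{2.3}
$$

For $\gamma'\ge\gamma$ and $b=(1-\gamma/\gamma')\beta_\gamma(e)$, a computation gives

$$
(G_\gamma,\beta_\gamma)(e)=(1-b)\,(G_{\gamma'},\beta_{\gamma'})(e)+b\,(G_{\gamma'},\beta_{\gamma'})(0).\tag{2.4}
$$

Thus $\gamma$ can be increased by cancelling the electric field on a fraction $b$ of the material.

### 2.3. Chords and tubes

**Definition 2.3.** A *chord* is a set $\{(x_0+t\theta_0,t):t_0\le t\le t_1\}\subset Q$, with $|\theta_0|=1$ and $t_0<t_1$, whose endpoints lie in $\omega\times(0,T)$. The union of all chords is denoted by $U$.

Small translates and short prolongations of a chord are chords. In particular, $U$ is open. Given a chord and small $\rho,h>0$, we define the *tube*

$$
Z=\{t_0\le t\le t_1,\ |x-x_0-t\theta_0|\le4\rho\}\subset U.
$$

Its *caps* are the parts where $t\le t_0+h$ or $t\ge t_1-h$. We take $\rho,h$ so small that the caps lie in $\omega\times(0,T)$. Its *core* is

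$$
\{t_0+h<t<t_1-h,\ |x-x_0-t\theta_0|<\rho\}.
$$

The cores of all tubes cover $U$. On the torus we take $\rho<1/8$ and identify $Z$ with a lift to $\mathbb R^4$.

For each tube, we fix a unit vector $\nu$ with $\nu\cdot\theta_0=1/2$ and use the directions in the circular arc

$$
\Gamma=\{\theta:\ |\theta|=1,\ \theta\cdot\nu=1/2,\ T|\theta-\theta_0|<\rho\}.
$$

## 3. Ray families with prescribed intensity

We begin in one space dimension.

**Definition 3.1.** A *bundle* is a finite family of velocities $c_j\in\mathbb R$ and bounded Lipschitz functions $m_j:\mathbb R\times\mathbb T^d\to[0,\infty)$ whose means $\langle m_j(x,\cdot)\rangle$ are independent of $x$ and sum to one. Its *intensity* is

$$
I(x,t,\sigma)=\sum_jm_j(x-tc_j,\sigma).
$$

The mean of $I$ is always one. Its typical value can nevertheless be prescribed.

**Lemma 3.2.** Let $S_0,S_1\subset[0,T]$ be disjoint compact sets, and let $\delta>0$. There is a bundle such that

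$$
\mathbb P\big(|I(x,t,\cdot)-i|>\delta\big)<\delta\qquad\forall x\in\mathbb R,\ t\in S_i,\ i=0,1.
$$

*Proof. Step 1.* Suppose that $S_0\subset(t_-,t_+)$ and $S_1\cap[t_-,t_+]=\emptyset$. Choose $\varrho>0$ smaller than the distance from $\{t_-,t_+\}$ to $S_0\cup S_1$. Put $\Delta=t_+-t_-$ and $\kappa=\varrho/\Delta$. For $n\in\mathbb N$ and $a\in\{0,1\}^n$, define the affine functions

$$
\ell_k(t)=(1-k/n)(t-t_-)+\kappa(t-t_+),\qquad X_a(t)=\sum_{k=1}^na_k2^{-k}\ell_k(t).
$$

With $\psi(x)=(1-|x|)_+$, set

$$
D_n(x,t)=\sum_{p\in\mathbb Z}\sum_a\psi\big(2^n(x-p-X_a(t))\big).
$$

This function has period one and mean one in $x$.

Let $t\in S_1$. The numbers $\ell_k(t)$ have a common sign, and their moduli decrease in $k$ and are at least $\kappa\varrho$. If $a$ and $a'$ first differ at the index $k$, then

$$
|X_a-X_{a'}|\ge\Big(2^{-k}-\sum_{i=k+1}^n2^{-i}\Big)|\ell_k|\ge2^{-n}\kappa\varrho.
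$$

Since the $X_a$ are uniformly bounded, $D_n\le C$ on $\mathbb R\times S_1$, independently of $n$.

Let $t\in S_0$. Then $\ell_k(t)=(t-t_-)(k_*-k)/n$, where

$$
k_*=n\Big(1-\kappa\frac{t_+-t}{t-t_-}\Big)\in[0,(1-\kappa^2)n].
$$

For $k_0=\lfloor k_*\rfloor$ we have $\sum_{k>k_0}2^{-k}|\ell_k|\le2\Delta2^{-k_0}/n$. Grouping the $a$ by their first $k_0$ digits, we find that $\{D_n(\cdot,t)\ne0\}$ has measure at most $4\Delta/n+2^{1-\kappa^2n}$ per period.

Now $I=N^{-1}\sum_{i=1}^ND_n(x+\sigma_i,t)$ is the intensity of a bundle. On $S_1$ its variance is at most $C/N$. On $S_0$ it vanishes except with probability at most $N(4\Delta/n+2^{1-\kappa^2n})$. Choose first $N$ and then $n$ large.

*Step 2.* In general, $S_0$ is a finite union of compact sets of the kind treated in Step 1. It suffices to pass from $(S_0,S_1)$ and $(S_0',S_1)$ to $(S_0\cup S_0',S_1)$.

Take a bundle $(m_j,c_j)_{j\le n}$ for the first pair with accuracy $\delta_1$, and a bundle $(m_k',c_k')$ for the second with accuracy $\delta_2$. Using independent parameters $\sigma,\sigma'$, form the bundle

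$$
\big(m_j(x,\sigma)\,m_k'(Nx,\sigma'),\ c_j+c_k'/N\big)_{j,k}.
$$

Its intensity differs uniformly by $O(1/N)$ from

$$
\tilde I=\sum_jm_j(x-tc_j,\sigma)\,I'\big(N(x-tc_j),t,\sigma'\big).
$$

The $\sigma'$-mean of $\tilde I$ is $I$. For $t\in S_0$, Markov's inequality therefore gives $\mathbb P(\tilde I>\sqrt{\delta_1})\le\delta_1+\sqrt{\delta_1}$. For $t\in S_0'$ we have $\tilde I\le\delta_2\sup I$, and for $t\in S_1$ we have $|\tilde I-I|\le\delta_2\sup I$, each outside an event of probability at most $n\delta_2$. Choose $\delta_1$, $\delta_2$, and $N$ in this order. ∎

**Lemma 3.3.** For every continuous $\varphi:[0,T]\to[0,1]$ and every $\delta>0$, there is a bundle with $\mathbb P(|I(x,t,\cdot)-\varphi(t)|>\delta)<\delta$ for all $x\in\mathbb R$ and $t\in[0,T]$.

*Proof.* For $l=1,\dots,N$, apply Lemma 3.2 with accuracy $N^{-2}$ to $\{\varphi\le(l-1)/N\}$ and $\{\varphi\ge l/N\}$. Let $I$ be the average of the resulting intensities $I_l$.

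For a given $t$, there is at most one $l$ for which $t$ belongs to neither set. Its contribution $I_l/N$ has mean $1/N$. The remaining contributions sum to within $2/N$ of $\varphi(t)$ with probability at least $1-1/N$. Markov's inequality proves the claim for large $N$. ∎

The essential feature of the next result is that its constant does not involve the modulus of continuity of $f$.

**Proposition 3.4.** For each tube $Z$ there is a constant $C$ with the following property. Let $f:\mathbb R^4\to\mathbb R^3$ be continuous and zero outside the core, with $|f|\le1$, and let $\delta>0$. Then there are finitely many directions $\theta_j\in\Gamma$, unit vectors $p_j\perp\theta_j$, and functions $a_j\in C_c(B(x_0,3\rho)\times\mathbb T^d;[0,1])$ such that, for each $z\in Z$, the values $a_j=a_j(x-t\theta_j,\sigma)$ satisfy

$$
\Big\langle\sum_ja_j\Big\rangle\le C\tag{3.1}
$$

and, with probability at least $1-\delta$,

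$$
\Big|\sum_ja_jp_j-f(z)\Big|\le\delta,\qquad\sum_ja_j\le C|f(z)|+\delta.\tag{3.2}
$$

The $\theta_j$ can be chosen pairwise distinct and outside any prescribed finite set.

*Proof.* The planes orthogonal to two distinct elements of $\Gamma$ span $\mathbb R^3$. Hence $f$ is a sum of six terms $\varphi p$, where $\varphi$ is continuous, $0\le\varphi\le C|f|$, and $p$ is a fixed unit vector orthogonal to some $\theta\in\Gamma$. We treat one term, normalized so that $\varphi\le1$.

Choose finitely many nonnegative $\chi_k\in C_c(B(x_0,3\rho))$ with small supports, such that $\sum\chi_k\le1$ with equality on $B(x_0,2\rho)$. Pick $\xi_k\in\operatorname{supp}\chi_k$ and put $\varphi_k(t)=\varphi(\xi_k+t\theta,t)$. Then $\sum_k\chi_k(x-t\theta)\varphi_k(t)$ approximates $\varphi$ uniformly. Lemma 3.3 provides bundles $(m_{kj},c_{kj})_j$ whose intensities $I_k$ approximate $\varphi_k$ as accurately as we wish.

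Let $\vartheta$ be a unit tangent to $\Gamma$ at $\theta$. For large $N$, choose $\theta_{kj}\in\Gamma$ near $\theta$ with $(\theta_{kj}-\theta)\cdot\vartheta=c_{kj}/N$. Set

$$
a_{kj}(\xi,\sigma)=\chi_k(\xi)\,m_{kj}(N\xi\cdot\vartheta,\sigma).
$$

As $N\to\infty$, we have $\theta_{kj}\to\theta$ and, uniformly,

$$
\sum_{k,j}a_{kj}(x-t\theta_{kj},\sigma)=\sum_k\chi_k(x-t\theta)\,I_k\big(N(x-t\theta)\cdot\vartheta,t,\sigma\big)+o(1).
$$

This sum has mean at most $1+o(1)$, and it is arbitrarily close to $\varphi(z)$ with probability arbitrarily close to one, uniformly in $z$. Taking unit vectors $p_{kj}\perp\theta_{kj}$ with $p_{kj}\to p$, and adding the six families, we obtain (3.1) and (3.2) with $\delta/2$ in place of $\delta$.

Finally, split each amplitude into equal parts bounded by one, and move the directions and polarizations slightly to make the directions distinct and avoid the prescribed set. By uniform continuity, this changes the sums arbitrarily little. ∎

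## 4. Analysis of the perturbation step

Throughout this section, a tube $Z$ is fixed. For directions $\theta_1,\dots,\theta_n\in\Gamma$, let $\Pi_j$ be the orthogonal projection onto $\theta_j^\perp$. For functions of $(z,\sigma,y)\in Z\times\mathbb T^d\times\mathbb T^n$, we write

$$
D_j=\partial_t+\theta_j\cdot\nabla,\qquad P_jF=\Pi_j\big(\langle F\,|\,\sigma,y_j\rangle-\langle F\,|\,\sigma\rangle\big).
$$

### 4.1. From profiles to exact fields

**Lemma 4.1.** Let $\theta_1,\dots,\theta_n\in\Gamma$ be distinct. Let $K(z,\sigma,y)$, $W_j(z,\sigma,y_j)$, and $v_j(z,\sigma,y_j)$ be continuous vector fields whose $z$-supports are compact in $\operatorname{int}Z$, those of the $v_j$ lying in the interior of the caps. Assume that $W_j$ and $v_j$ are orthogonal to $\theta_j$ and have zero $y_j$-mean, and that

$$
\langle K\rangle=0,\qquad 2D_jW_j+P_jK=v_j\quad\text{in distributions}.\tag{4.1}
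$$

Put $W=\sum W_j$ and $v=\sum v_j$. There are maps $\Theta_\Lambda:Z\to\mathbb T^{d+n}$ with the following properties.

(i) For every continuous $\Psi$, $\int_Z\Psi(z,\Theta_\Lambda z)\,dz\to\int_Z\langle\Psi\rangle\,dz$ as $\Lambda\to\infty$.

(ii) For every $\delta>0$ and all sufficiently large $\Lambda$, there are $A,v^\Lambda\in C_c^\infty(\operatorname{int}Z)^3$, with $v^\Lambda$ admissible, such that

$$
\big|(-A_t,\ v^\Lambda+\mathcal LA,\ v^\Lambda)(z)-(W,K,v)(z,\Theta_\Lambda z)\big|\le\delta\qquad\forall z\in Z.
$$

*Proof.* Choose real numbers $\alpha_1,\dots,\alpha_d,\alpha_1',\dots,\alpha_n'$ that are algebraically independent over the field generated by the coordinates of the $\theta_j$. Define $\Theta_\Lambda$ by

$$
2\pi\sigma_i=\Lambda^{1/3}\alpha_i(\nu\cdot x-t/2),\qquad2\pi y_j=\Lambda\alpha_j'(\theta_j\cdot x-t).
$$

The Fourier mode $(q,q')\in\mathbb Z^d\times\mathbb Z^n$ becomes $e^{i\phi}$, where $\phi=k\cdot x-\tau t$ and

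$$
k=\Lambda^{1/3}(q\cdot\alpha)\nu+\Lambda\sum_jq_j'\alpha_j'\theta_j,\qquad\tau=\tfrac12\Lambda^{1/3}q\cdot\alpha+\Lambda\,q'\cdot\alpha'.
$$

For each nonzero mode, $|k|\to\infty$ and $|\tau|\to\infty$. The Riemann–Lebesgue lemma and uniform approximation give (i).

Call a mode *$j$-resonant* if $q_j'$ is the only nonzero entry of $q'$. Since $\nu\cdot\theta_j=1/2$, such a mode satisfies

$$
k/\tau\to\theta_j,\qquad|k|^2-\tau^2=\tfrac34\Lambda^{2/3}(q\cdot\alpha)^2=o(|\tau|).\tag{4.2}
$$

Every other nonzero mode satisfies $\big||k|-|\tau|\big|\to\infty$. This is clear if $q'=0$. If $q'$ has at least two nonzero entries, then $\Lambda^{-2}(|k|^2-\tau^2)$ tends to

$$
\sum_{i\ne j}q_i'q_j'\alpha_i'\alpha_j'(\theta_i\cdot\theta_j-1),
$$

which is nonzero by algebraic independence, because the directions are distinct.

Mollification in $z$ and Fejér summation in $(\sigma,y)$ preserve the hypotheses and approximate the profiles uniformly. We may therefore assume that there are finitely many modes, with smooth coefficients. We treat each mode separately, add the results, and take real parts. The zero mode is absent. Let $c(z)$ be the coefficient of $K$, and decompose $c=c_\parallel+c_\perp$ with respect to $k$.

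For every mode, the potential

$$
A=\nabla\Big(\frac{i\,k\cdot c}{|k|^2\tau^2}e^{i\phi}\Big)
$$

satisfies $\mathcal LA=A_{tt}=c_\parallel e^{i\phi}+o(1)$ and $A_t=o(1)$, uniformly.

For a nonresonant mode, the coefficients of $W$ and $v$ vanish. We add $A=c_\perp e^{i\phi}/(|k|^2-\tau^2)$. Both $A_t$ and $\mathcal LA-c_\perp e^{i\phi}$ are $O\big(\big||k|-|\tau|\big|^{-1}\big)$, as required.

For a $j$-resonant mode, let $\hat w,\hat v$ be the coefficients of $W_j,v_j$. By (4.1), $2D_j\hat w+\Pi_jc=\hat v$. We add

$$
A=\operatorname{curl}\Big(\frac{k\times\hat w}{\tau|k|^2}e^{i\phi}\Big),\qquad v^\Lambda=\operatorname{curl}\Big(\frac{i\,k\times\hat v}{|k|^2}e^{i\phi}\Big).
$$

The field $v^\Lambda=\hat ve^{i\phi}+o(1)$ is admissible. Moreover, $A=ae^{i\phi}$ with $\tau a\to-i\hat w$ in $C^2$, so $-A_t=\hat we^{i\phi}+o(1)$. Since $\operatorname{div}A=0$, (4.2) gives

$$
\mathcal LA=\big[(|k|^2-\tau^2)a-2i(\tau\partial_t+k\cdot\nabla)a+a_{tt}-\Delta a\big]e^{i\phi}=-2(D_j\hat w)e^{i\phi}+o(1).
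$$

Thus $v^\Lambda+\mathcal LA=(\Pi_jc)e^{i\phi}+o(1)=c_\perp e^{i\phi}+o(1)$. This proves (ii). ∎

### 4.2. Tightening the relaxed law

**Proposition 4.2.** There is a constant $C_Z\ge8$, depending only on the tube and $T$, with the following property. Let $(E,H,J,u)$ be a linear trajectory with $E,J$ continuous on $U$. Let $\gamma\le\gamma'$ be positive continuous functions on $U$, and let $0<M_0\le M$. Suppose that $\{\gamma<\gamma'\}$ is contained in the core of $Z$, that $M_0\le\gamma<\gamma'\le M$ on this set, and that

$$
\max_Z|R_\gamma(E,J)|+C_ZM^{-1/2}<1.\tag{4.3}
$$

Then a perturbation (2.2) supported in $Z$ gives a linear trajectory $(E',H',J',u')$ with

$$
\sup_U|R_{\gamma'}(E',J')-R_\gamma(E,J)|\le C_ZM^{-1/2},\tag{4.4}
$$

$$
\|E'-E\|_{L^2}+\|u'-u\|_{L^2}\le C_ZM^{1/4}M_0^{-1/3},\tag{4.5}
$$

$$
\int_U\big(1-\beta_{\gamma'}(E')\big)\le\int_U\big(1-\beta_\gamma(E)\big)+C_ZM^{-1/2}.\tag{4.6}
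$$

*Proof.* Put

$$
\eta=M^{-1/2}<1/8,\qquad r=R_\gamma(E,J),\qquad\beta=\beta_\gamma(E),\qquad b=(1-\gamma/\gamma')\beta.
$$

The function $b$ is continuous, vanishes outside the core, and satisfies $0\le b\le\beta$.

Let $N\ge1/\eta$ be a large integer. The constants $C$, and those implicit in $O(\cdot)$, depend only on the tube and $T$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $z\in Z$, at a rate that may depend on all the data.

*Step 1: undamped waves.* For $l=1,\dots,N$, set

$$
\zeta_l=\min\{1,(Nb-l)_+\},\qquad g_l=\Big(\frac N{lM_0}\Big)^{1/3}.
$$

Where $\zeta_l>0$, we have $\gamma\ge M_0$ and $\beta>l/N$, hence $|E|\le g_l$. Apply Proposition 3.4 to $f_l=-\zeta_lE/g_l$ with $\delta=1/N$, keeping all directions distinct. Number the resulting triples $(\theta_j,p_j,a_j)$ by $j=1,\dots,n$, and let $l(j)$ be the index from which $j$ arose.

Adjoin an independent coordinate $\sigma_0$ to $\sigma$. Choose continuous cutoffs $\kappa_l(\sigma_0)\in[0,1]$, supported in $((l-1)/N,l/N)$ and equal to one on an arc $\Sigma_l$ of length $N^{-1}-N^{-2}$. Define

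$$
\lambda_j=\eta\,\kappa_{l(j)}(\sigma_0)\,a_j(x-t\theta_j,\sigma),\qquad s_j=\lambda_j+\frac1{nN}<\frac12.
$$

With the hat function $\psi$ of Lemma 3.2 and $y_j\in[-\frac12,\frac12]$, put

$$
w_j(z,\sigma,y_j)=\frac{g_{l(j)}\lambda_j}{\eta}\Big(1-\frac1{s_j}\psi\Big(\frac{y_j}{s_j}\Big)\Big)p_j.
$$

This function is continuous, has zero $y_j$-mean, and satisfies $D_jw_j=0$. It is constant in $y_j$ outside the *spike* $\{|y_j|<s_j\}$. Also, $\int|w_j|^2dy_j\le\eta^{-2}g_{l(j)}^2\lambda_j$. By (3.1),

$$
\sum_j\langle|w_j|^2\rangle\le\frac C{\eta N}\sum_{l=1}^Ng_l^2\le C\eta^{-1}M_0^{-2/3},\qquad\sum_j\langle s_j\rangle\le C\eta.\tag{4.7}
$$

*Step 2: damping by the superconductor.* Fix $\chi\in C_c^\infty((t_0,t_1);[0,1])$ equal to one near $[t_0+h,t_1-h]$. Let $\mathcal V$ be the Banach space of continuous families $V_j(z,\sigma,y_j)\in\theta_j^\perp$, $z\in Z$, such that $V_j(z,\sigma,\cdot)$ has mean zero, is constant outside the spike, and vanishes if $\lambda_j(z,\sigma)=0$. Then $(w_j)\in\mathcal V$. For $V\in\mathcal V$, define

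$$
W=\chi\sum_jV_j,\qquad\hat r(z)=\frac{J-\langle G_{\gamma'}(E+W)\rangle}{\langle\beta_{\gamma'}(E+W)\rangle},
$$

$$
F=G_{\gamma'}(E+W)+\beta_{\gamma'}(E+W)\frac{\hat r}{\max\{1,|\hat r|\}}.
$$

We have $|F|\le1$. Since $F$ depends on $y_j$ only through $V_j$, the family $(P_jF)$ belongs to $\mathcal V$. We solve

$$
V_j(x,t,\cdot)=w_j(x,t,\cdot)-\frac12\int_{t_0}^t(P_jF)\big(x-(t-t')\theta_j,t',\cdot\big)\,dt'.\tag{4.8}
$$

The functions $\lambda_j,s_j$ are constant along the rays of integration. Rays with $\lambda_j\ne0$ stay away from the lateral boundary of $Z$, and on all other rays the integrand is taken to be zero. Hence the right-hand side maps $\mathcal V$ into its closed bounded subset $\{|V_j-w_j|\le T\ \forall j\}$. On this subset, $F(z,\cdot)$ is a Lipschitz function of $V(z,\cdot)$ in the supremum norm, uniformly in $z$. The contraction principle, with an exponential weight in time, gives a solution.

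The function $\langle F\,|\,\sigma,y_j\rangle$ is bounded by one and is constant outside a set of $y_j$-measure $2s_j$. Consequently,

$$
|P_jF|\le4s_j,\qquad|V_j-w_j|\le2Ts_j\qquad\text{outside the spike}.\tag{4.9}
$$

On the spike these quantities are at most $2$ and $T$. Using (4.7) and $\eta^2=M^{-1}\le M_0^{-2/3}$, we obtain

$$
\sum_j\big\langle|V_j|^2+|P_jF|^2\big\rangle\le C\big(\eta^{-1}M_0^{-2/3}+\eta\big)\le CM^{1/2}M_0^{-2/3}.\tag{4.10}
$$

*Step 3: the distribution of $E+W$.* Fix $z\in Z$ and condition on $\sigma_0\in\Sigma_l$. Then $\lambda_j=\eta a_j$ if $l(j)=l$, and $\lambda_j=0$ otherwise. Outside an event of probability $1/N$, (3.2) holds for $f_l$. Since $|f_l|\le\zeta_l$, this implies

$$
\sum_js_j\le C\eta\zeta_l+2/N.
$$

For such $\sigma$, the probability that some $y_j$ lies in its spike is at most $2\sum_js_j$. If none does, then (3.2), (4.9), and $g_l/N\le N^{-2/3}M_0^{-1/3}$ give

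$$
W=-\zeta_lE+O(\eta\zeta_l)+o(1).
$$

Here we used that $\chi=1$ wherever $\zeta_l\ne0$. We draw two conclusions.

* If $\zeta_l(z)=0$, then $W=o(1)$ with conditional probability $1-o(1)$.
* If $\zeta_l(z)=1$, then $|E+W|\le C\eta+o(1)$ with conditional probability at least $1-C\eta-o(1)$.

The arcs $\Sigma_l$ of the first kind have total length $1-b+o(1)$. Those of the second kind have total length $b+o(1)$.

Let $\Phi$ be either $G_{\gamma'}$ or $\beta_{\gamma'}$. It is bounded by one and Lipschitz, uniformly in $z\in Z$. Where $b>0$, it satisfies $|\Phi(e)-\Phi(0)|\le\gamma'|e|^3\le\eta^{-2}|e|^3$. Therefore

$$
\langle\Phi(E+W)\rangle=(1-b)\Phi(E)+b\Phi(0)+O(b\eta)+o(1).
$$

By (2.4), $b\le\beta$, and $\min_Z\beta>0$, we can now fix $N$ so large that

$$
|\langle G_{\gamma'}(E+W)\rangle-G_\gamma(E)|+|\langle\beta_{\gamma'}(E+W)\rangle-\beta|\le C_1\eta\beta\quad\text{on }Z,\tag{4.11}
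$$

where $C_1$ depends only on the tube and $T$. Take $C_Z\ge3C_1$, so that $C_1\eta<1/3$. As $J=G_\gamma(E)+\beta r$ and $|r|<1$, it follows that

$$
|\hat r-r|\le\frac{C_1\eta}{1-C_1\eta}\le2C_1\eta.\tag{4.12}
$$

By (4.3), $|\hat r|<1$. The truncation in the definition of $F$ is therefore inactive, and

$$
\langle F\rangle=J,\qquad R_{\gamma'}(E+W,F)=\hat r.\tag{4.13}
$$

*Step 4: realization.* Set

$$
K=F-J,\qquad W_j=\chi V_j,\qquad v_j=2\chi'V_j+(1-\chi)P_jF.
$$

Equations (4.8) and (4.13) give (4.1). For $z$ near $\partial Z$, the function $W(z,\cdot)$ vanishes, so $F=\langle F\rangle=J$. Hence all profiles have compact support in $\operatorname{int}Z$, and the $v_j$ are supported in the interior of the caps.

Apply Lemma 4.1 and insert $A,v^\Lambda$ into (2.2). Then $(E',J')$ is uniformly as close as we wish to $(E+W,F)(z,\Theta_\Lambda z)$. Thus (4.12) and (4.13) imply (4.4).

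The $W_j$ are mutually orthogonal in $L^2(\mathbb T^{d+n})$, and so are the $v_j$. By Lemma 4.1(i), for $\delta$ small and $\Lambda$ large, (4.10) implies (4.5) and (4.11) implies (4.6), after enlarging $C_Z$. ∎

## 5. Exact relaxation

The cores of tubes form an open cover of $U$. We may therefore fix a locally finite family of open sets $O_i$, $i\ge1$, and compact sets $B_i\subset O_i$ covering $U$, such that $\overline{O_i}$ lies in the core of a tube $Z_i$. Put $C_i=C_{Z_i}$. By local finiteness, there is a continuous function $\gamma_*$ on $U$ with

$$
\gamma_*\ge(2^iC_i)^{12}\qquad\text{on }O_i.
$$

It depends only on the geometry and $T$.

**Theorem 5.1.** Let Assumption 2.1 hold. Let $(E,H,J,u)$ be a linear trajectory that satisfies Bean's law a.e. in $Q\setminus U$, with $E$ and $J$ continuous on $U$. Suppose that there is a positive continuous function $\gamma$ on $U$ such that

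$$
\sup_U|R_\gamma(E,J)|<1,\qquad\gamma\ge\gamma_*\ \text{ outside a compact subset of }U.
$$

Then, for every $\delta>0$, there is a Bean trajectory $(\tilde E,\tilde H,\tilde J,\tilde u)$ with the same initial and final states. It agrees with $(E,H,J,u)$ a.e. outside $U$, and

$$
\|\tilde J-J\|_{L^1(Q)}\le\delta+4\int_U\big(1-\beta_\gamma(E)\big).\tag{5.1}
$$

*Proof.* Choose $\delta_0>0$ smaller than both $1-\sup_U|R_\gamma(E,J)|$ and $\delta/(2+|U|)$. For $i_0$ large, we have $\gamma\ge M_i:=(2^iC_i)^{12}$ on $O_i$ for all $i>i_0$. Increase $i_0$ if necessary, and then choose $M_1,\dots,M_{i_0}$ large, so that the numbers $M_{i,k}=2^kM_i$ satisfy

$$
\sum_{i,k\ge1}C_iM_{i,k}^{-1/2}<\delta_0,\qquad\sum_{i,k\ge1}C_iM_{i,k}^{-1/12}<\infty.\tag{5.2}
$$

Choose $\chi_{i,k}\in C_c(O_i;[0,1])$ equal to one near $B_i$ and on $\operatorname{supp}\chi_{i,k+1}$. Enumerate the pairs $(i,k)$ so that $(i,k)$ precedes $(i,k+1)$.

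We construct linear trajectories $(E^n,H^n,J^n,u^n)$ and functions $\gamma_n$, starting from the given ones at $n=0$. Write $r_n=R_{\gamma_n}(E^n,J^n)$. If $(i,k)$ is the next pair, put

$$
\gamma_{n+1}=\max\{\gamma_n,\ M_{i,k}\chi_{i,k}\}
$$

and apply Proposition 4.2 in $Z_i$ with $M=M_{i,k}$. By (4.4) and (5.2), condition (4.3) holds at every step, and $|r_n-r_0|<\delta_0$.

If $k\ge2$ or $i>i_0$, then $\gamma_n\ge M/2$ on $\operatorname{supp}\chi_{i,k}$, so we take $M_0=M/2$. The bound (4.5) is then at most $2C_iM_{i,k}^{-1/12}$. In each of the finitely many remaining steps, we take any sufficiently small $M_0>0$. By (5.2), $E^n\to\tilde E$ and $u^n\to\tilde u$ strongly in $L^2$, and $\tilde u$ is admissible.

By (2.3), $|J^n|\le1$. A subsequence converges weakly-$*$ in $L^\infty$ to some $\tilde J$ with $|\tilde J|\le1$. Passing to the weak limit in (2.1) for each $t$, we obtain a linear trajectory $(\tilde E,\tilde H,\tilde J,\tilde u)$. No step changes the end states or the values outside $U$, so the limit retains them.

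Since the $B_i$ cover $U$, we have $\gamma_n\to\infty$ pointwise. By (2.3), the sequence $|E^n|J^n-E^n$ tends to zero pointwise on $U$. Along the subsequence it also converges weakly in $L^2(U)$ to $|\tilde E|\tilde J-\tilde E$. Hence $|\tilde E|\tilde J=\tilde E$ a.e. in $U$, which gives (1.1b).

Finally, (2.3) and (4.6) yield

$$
\|J^n-J\|_{L^1}\le\int_U\big(|J^n-r_n|+|r_n-r_0|+|r_0-J|\big)\le4\int_U\big(1-\beta_\gamma(E)\big)+(2+|U|)\delta_0.
$$

Weak lower semicontinuity gives (5.1). ∎

Every Bean trajectory is a linear trajectory with $|J|\le1$. The following partial converse no longer refers to the relaxed laws.

**Theorem 5.2.** Let Assumption 2.1 hold, and let $(E,H,J,u)$ be a linear trajectory satisfying Bean's law a.e. in $Q\setminus U$. Suppose that

$$
E|_U\in C_c(U)^3,\qquad J|_U\in C(U)^3,\qquad\sup_U|J|<1.
$$

Then, for every $\delta>0$, there is a Bean trajectory with the same initial and final states whose current satisfies $\|\tilde J-J\|_{L^1(Q)}\le\delta$.

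*Proof.* Choose a positive continuous $\gamma$ that equals a constant $\gamma_0$ on the support of $E|_U$ and equals $\gamma_*$ outside a compact subset of $U$. Where $E=0$, we have $R_\gamma(E,J)=J$ and $\beta_\gamma(E)=1$. On the support of $E|_U$, we have $R_\gamma(E,J)\to J$ and $\beta_\gamma(E)\to1$ uniformly as $\gamma_0\to0$. Apply Theorem 5.1 with $\delta/2$ and small $\gamma_0$. ∎

## 6. Exact controllability

A *subcritical equilibrium* is a state $(0,H)$ with $H\in H(\operatorname{curl})$ such that $\operatorname{curl}H$ vanishes outside $\Omega_{sc}$, is continuous in $\Omega_{sc}$, and satisfies $\sup|\operatorname{curl}H|<1$. It is a stationary solution of (1.1) with $J=\operatorname{curl}H$ and $u=0$.

Let $[\omega]$ be the union of all line segments in $\Omega_{sc}$ with both endpoints in $\omega$. Small translates of such a segment have the same property. Hence each compact $S\subset[\omega]$ is covered by such segments of length less than some $L$, and

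$$
S\times[L,T-L]\subset U\qquad\forall T>2L.\tag{6.1}
$$

**Corollary 6.1.** Let Assumption 2.1 hold. Let $(0,H_0)$ and $(0,H_1)$ be subcritical equilibria with $H_1-H_0=\operatorname{curl}A$, where $A$ is continuous and has compact support in $[\omega]$. Then (C) has a solution for every sufficiently large $T$.

*Proof.* Take $L$ as in (6.1) for $S=\operatorname{supp}A$. Let $\zeta(t)\in[0,1]$ be smooth, zero for $t\le L$, and one for $t\ge T-L$, with $|\zeta''|\le C(T-2L)^{-2}$. Then

$$
E=-\zeta'A,\qquad H=(1-\zeta)H_0+\zeta H_1,\qquad J=\operatorname{curl}H+\zeta''A,\qquad u=0
$$

is a linear trajectory. For large $T$ we have $\sup|J|<1$, and Theorem 5.2 applies. ∎

For example, let $\Omega_{sc}$ be a vertical cylinder inside a rectangular cavity, and let $\omega$ consist of arbitrarily thin layers of the cylinder at its two ends. Horizontal rays at intermediate heights never meet $\omega$, but $[\omega]=\Omega_{sc}$.

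From now on, $\Omega_{sc}=\Omega=\mathbb T^3$ and $\omega$ is any nonempty open set. Every half-line whose direction has rationally independent coordinates is dense, so $[\omega]=\mathbb T^3$. Fix $L$ as in (6.1) for $S=\mathbb T^3$, and put $Y=H^2(\mathbb T^3)^6$.

**Definition 6.2.** Consider solutions $(E,H)\in C([0,L],Y)$ of (1.1) with $u=0$ for which $E$ vanishes nowhere. Their initial values are called *forward sliding states*, and their final values *backward sliding states*.

The group $\mathbb S_t$ is unitary on $Y$, and $E\mapsto E/|E|$ is locally Lipschitz on the open set of nowhere vanishing $H^2$ fields. The usual local theory for semilinear equations therefore applies in both time directions, and both classes are open in $Y$.

For every $(E,H)\in Y$, the state $(E+c,H)$ belongs to both classes when $c\in\mathbb R^3$ is large enough. Indeed, $\mathbb S_t$ fixes constants. For large $|c|$, the field $c+e$ vanishes nowhere and $\|(c+e)/|c+e|\|_{H^2}\le2$ whenever $\|e\|_{H^2}\le\|(E,H)\|_Y+2L+1$. By (2.1), the solution minus $(c,0)$ has norm at most $\|(E,H)\|_Y+2L$ for $|t|\le L$.

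**Theorem 6.3.** Let $\Omega_{sc}=\Omega=\mathbb T^3$, with constant material parameters, and let $\omega$ be any nonempty open set. Let $(E_0,H_0)$ be a subcritical equilibrium or a forward sliding state. Let $(E_1,H_1)$ be a subcritical equilibrium or a backward sliding state. Then (C) has an admissible solution for some $T$ if and only if

$$
\operatorname{div}H_0=\operatorname{div}H_1,\qquad\int_{\mathbb T^3}H_0\,dx=\int_{\mathbb T^3}H_1\,dx.\tag{6.2}
$$

In that case, it has one for every sufficiently large $T$.

*Proof.* Necessity follows from $H_t=-\operatorname{curl}E$. Conversely, (6.2) means that $H_0$ and $H_1$ have the same projection $\bar H$ onto the curl-free fields. The state $(0,\bar H)$ is a subcritical equilibrium, at which we can wait for any length of time. It suffices to steer $(E_0,H_0)$ to it, and then to steer it to $(E_1,H_1)$.

For an equilibrium $(0,H_i)$, this follows from Corollary 6.1, because $H_i-\bar H$ is the curl of $(-\Delta)^{-1}\operatorname{curl}H_i\in H^2\subset C^0$.

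Let $(E_0,H_0)$ be forward sliding. Choose $t_*>L$ close to $L$, and a smooth cutoff $\zeta(t)\in[0,1]$ with $\zeta=1$ on $[0,L]$ and $\zeta(t_*)=0$. For $\varphi(x,t)\ge0$, consider (1.1a) on $[0,t_*]$ with initial state $(E_0,H_0)$, $u=0$, and

$$
J=\zeta(t)\frac{|E|^2E}{\varphi+|E|^3}.\tag{6.3}
$$

For $\varphi=0$ and $t_*-L$ small, there is a solution in $C([0,t_*],Y)$ with nowhere vanishing $E$. By continuous dependence, the same holds for all $\varphi$ of sufficiently small $C^2$ norm, with a uniform bound in $Y$.

For $t\ge t_*$, let $(E^f,H^f)(t)=\mathbb S_{t-t_*}(E,H)(t_*)$ and

$$
A^f(t)=(-\Delta)^{-1}\operatorname{curl}H(t_*)-\int_{t_*}^tE^f(s)\,ds.
$$

Then $H^f=\bar H+\operatorname{curl}A^f$ and $\mathcal LA^f=0$. Moreover, $\|A_t^f\|_{H^2}\le C$ and $\|A^f\|_{H^2}\le C(1+t)$, independently of $\varphi$ and $T$.

Let $\kappa(t)$ be smooth, equal to one near $t_*$ and zero for $t\ge T-L$, with $|\kappa'|\le C/T$ and $|\kappa''|\le C/T^2$. Continue the trajectory by

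$$
E=-(\kappa A^f)_t,\qquad H=\bar H+\kappa\operatorname{curl}A^f,\qquad J=\kappa''A^f+2\kappa'A_t^f.
$$

We obtain a linear trajectory from $(E_0,H_0)$ to $(0,\bar H)$ with continuous $E$ and $J$, and $|J|\le C/T$ for $t\ge t_*$. Fix $T$ so large that this bound is less than one. This determines $U$ and $\gamma_*$.

We now choose $\varphi$. Summing a smooth, compactly supported, locally finite partition of unity on $U$ with sufficiently small positive weights, we obtain a function of small $C^2$ norm such that

$$
0<\varphi\le1/\gamma_*\ \text{ in }U,\qquad\varphi=0\ \text{ outside }U.
$$

By (6.1), the compact set $S=\mathbb T^3\times[L,T-L]$ lies in $U$. Outside $U$ we therefore have either $J=E/|E|$ or $E=J=0$, so Bean's law holds there. In $U$ we have $|J|<1$, and $R_{1/\varphi}(E,J)=0$ on $U\setminus S$.

Take $\xi\in C_c(U;[0,1])$ equal to one on $S$, and put $\gamma=(1-\xi)/\varphi+\xi\gamma_0$ with a constant $\gamma_0>0$. Since $R_\gamma$ is affine in $\gamma$,

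$$
R_\gamma(E,J)=\xi R_{\gamma_0}(E,J).
$$

For small $\gamma_0$, its supremum norm is less than one. Also, $\gamma\ge\gamma_*$ outside $\operatorname{supp}\xi$. Theorem 5.1 gives a Bean trajectory from $(E_0,H_0)$ to $(0,\bar H)$.

For a backward sliding state, we carry out the same construction starting at $t=T$ and solving (1.1a), (6.3) backward, with the cutoffs reflected in time. This produces a linear trajectory from $(0,\bar H)$ to $(E_1,H_1)$ that satisfies the hypotheses of Theorem 5.1. ∎

In particular, start from the zero state and use divergence-free currents in an arbitrarily small ball. Then any divergence-free magnetic field in $H^2$ and any charge density in $H^1$, both of mean zero, can be produced exactly and simultaneously on the whole torus. Indeed, such a charge density is $\operatorname{div}E_1$ for some $E_1\in H^2$, and adding a large constant to $E_1$ does not change it.

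**Remark 6.4.** The proof places the errors of geometric optics in the supercurrent, which is why the chords must stay inside $\Omega_{sc}$. The results do not cover a vacuum gap between $\omega$ and the superconductor, equilibria with exactly critical currents, or arbitrary finite-energy end states.
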